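# Convexity of Neural Codes with Four Maximal Codewords Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural code lists the groups of place cells that fire together. It is *convex* if it is the intersection pattern of convex open sets in a Euclidean space. With at most three maximal codewords, a code is convex exactly when it has no local obstructions. Ahmed *et al.* sorted the codes with four maximal codewords into 20 classes, by the nerve of the maximal codewords, and proved the same criterion for 15 classes. We settle the other five. In one of them the criterion holds again. In each of the remaining four, no algorithm decides convexity, even for codes with neither local obstructions nor wheels. Thus four is the least number of maximal codewords for which convexity is undecidable. It also follows that a conjecture of Jeffs on these codes is false, and that no effectively checkable obstructions can repair it. The proof encodes the word problem for groups in arrangements of convex open sets in $\mathbb R^3$.

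**Keywords:** Neural code, convex, nerve, local obstruction, wheel, word problem

**MSC Codes:** 03D35, 05E45, 52A15, 92C20

## 1. Introduction

A place cell fires when an animal is in a particular region, the cell's *place field*. The sets of cells that fire together form a *neural code*. Since observed place fields are roughly convex, one would like to recognize the *convex* codes, those that arise from convex open sets.

Two obstructions to convexity have been studied closely: the *local obstructions* of Giusti and Itskov [6] and the *wheels* of Ruys de Perez *et al.* [14]. Johnston *et al.* showed that local obstructions are the only ones when there are at most three maximal codewords [9]. With four maximal codewords this fails [11], and the following replacement was proposed.

**Conjecture 1.1** (Jeffs; see [1, Conjecture 1.1]). *For codes with at most four maximal codewords, convexity is equivalent to the absence of both local obstructions and wheels.*

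Ahmed *et al.* [1] divided the problem according to the nerve of the four maximal codewords. There are 20 nerves, labeled L9 to L28. They proved the conjecture for L9 to L23 and for the *minimal* codes with nerve L24. They left open the non-minimal L24 codes and the nerves L25 to L28.

We complete this classification (Theorem 3.1 and Table 1). Every nerve on four vertices lies at one of two extremes: either local obstructions decide convexity, or no algorithm does.

| Nerve | Convexity | Result |
|---|---|---|
| L1–L8 (at most three vertices) | equivalent to no local obstructions | [9] |
| L9–L23 | equivalent to no local obstructions | [1] |
| L27 | equivalent to no local obstructions | Proposition 3.4 |
| L24, L25, L26, L28 | **undecidable** | Theorems 3.1 and 3.2 |

*Table 1. Convexity of codes with at most four maximal codewords.*

Chen *et al.* asked whether convexity of arbitrary codes is decidable [3, Question 4.5]. They showed that the absence of local obstructions is undecidable; see [15] for a related result on good covers. That phenomenon cannot occur with four maximal codewords, where local obstructions are easy to detect. Kunin *et al.* proved that convexity is NP-hard and $\exists\mathbb R$-hard, using codes whose number of maximal codewords grows with the input [10]. Bukh and Jeffs gave an algorithm for convex realizability in the plane and raised the question in higher dimensions [2]. For open convex sets, our theorem answers both decidability questions negatively, already within the class L24 (Corollary 3.3).

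Section 2 collects background. Section 3 states and proves the results, and Section 4 lists some open questions.

## 2. Preliminaries

### 2.1. Neural codes

A *code* $\mathcal C$ is a collection of subsets, called *codewords*, of a finite set of *neurons*. All our codes contain $\varnothing$. We write $[k]=\{1,\dots,k\}$ and abbreviate $\{1,2,3\}$ to $123$.

Given open sets $U_i\subseteq\mathbb R^d$, called *fields*, one for each neuron, the *codeword of a point* $x$ is $\{i:x\in U_i\}$. The fields *realize* the code consisting of the codewords of all points. A code is *convex* if it has a realization by convex open sets. We put $U_\sigma=\bigcap_{i\in\sigma}U_i$.

The simplicial complex $\Delta(\mathcal C)$ consists of all subsets of codewords. Its facets $F_1,\dots,F_k$ are the maximal codewords, and we then call $\mathcal C$ *$k$-maximal*. The *type* of a neuron is the set of indices $i$ for which it lies in $F_i$. The *nerve* of $\mathcal C$ is the nerve of $F_1,\dots,F_k$, that is, the complex on $[k]$ generated by the types.

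We use the labels of [1, Figure 1]. The nerves L24 to L28 have four vertices and all six edges. The two-dimensional complexes L24, L25, L26, L27 have one, two, three, four triangles, respectively, and L28 is the solid tetrahedron.

### 2.2. Criteria for confirming or precluding convexity

A nonempty face $\sigma$ of $\Delta(\mathcal C)$ is *mandatory* if its link is not contractible. A *local obstruction* is a mandatory face that is not a codeword. By the nerve lemma, the link of a non-facet $\sigma$ is homotopy equivalent to the nerve of the sets $F_i\smallsetminus\sigma$ with $F_i\supseteq\sigma$. For $k\le4$, local obstructions can therefore be detected from a finite table.

**Lemma 2.1.** *Let $\mathcal C$ be a code.*

1. *If $\mathcal C$ is convex, then it has no local obstructions* [6].
2. *Every mandatory face is an intersection of one or more facets* [5, Lemma 1.4].
3. *If $\mathcal C$ contains all intersections of its facets, then it is convex* [4, Theorem 1.2].
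4. *If $\mathcal C$ has no local obstructions, and either has at most three facets or has one of the nerves L9 to L23, then it is convex* [9, Theorem 1.1], [1, Theorem 3.1].

**Definition 2.2** ([14]). A tuple $(\sigma_1,\sigma_2,\sigma_3,\tau)$ of sets of neurons is a *wheel* of $\mathcal C$, with *spokes* $\sigma_j$, if every realization satisfies the following.

- **W(i)** $U_{\sigma_i}\cap U_{\sigma_j}=U_{\sigma_1}\cap U_{\sigma_2}\cap U_{\sigma_3}\ne\varnothing$ for $i\neq j$.
- **W(ii)** $U_{\sigma_1}\cap U_{\sigma_2}\cap U_{\sigma_3}\cap U_\tau=\varnothing$.
- **W(iii)** If $U_\tau$ and the three sets $U_{\sigma_j}\cap U_\tau$ are convex, then some segment from $U_{\sigma_1}\cap U_\tau$ to $U_{\sigma_3}\cap U_\tau$ meets $U_{\sigma_2}\cap U_\tau$.

Codes with wheels are not convex [14, Theorem 3.4].

### 2.3. The word problem

A *marked complex* is a finite simplicial complex $K$ with three distinguished, pairwise adjacent vertices $b_1,b_2,b_3$. We denote the edge loop through them by $\gamma$.

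**Lemma 2.3.** *The set of marked complexes in which $\gamma$ is not null-homotopic is not recursively enumerable. In particular, it is undecidable.*

*Proof.* By the Novikov–Boone theorem, some finitely presented group has undecidable word problem [13, Chapter 12]. Its trivial words are recursively enumerable, so its nontrivial words are not. Given a word $w$, add a generator $t$ and the relation $t=w$. Triangulate the presentation complex in the standard way, with three edges on each generating circle [13, Chapter 11], and mark the circle of $t$. This loop is null-homotopic exactly when $w$ is trivial. ∎

## 3. Results

**Theorem 3.1** (Main result). *Let $\mathcal N$ be a simplicial complex with four vertices.*

1. *If $\mathcal N$ is L24, L25, L26, or L28, then no algorithm decides whether a code with nerve $\mathcal N$ is convex. This remains true for codes promised to have no local obstructions and no wheels.*
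2. *For every other $\mathcal N$, a code with nerve $\mathcal N$ is convex if and only if it has no local obstructions.*

Part (1) comes from a reduction that works for every complex $\mathcal N$ with vertex set $[k]$, $k\geq 4$, that has the following property:

$$\text{the vertices }1,2,3,4\text{ are pairwise adjacent, and every facet containing }1\text{ and }3\text{ contains }2.\tag{$*$}$$

**Theorem 3.2.** *Suppose $\mathcal N$ satisfies $(*)$. From a marked complex $K$ one can compute a code $\mathcal C_K$ with nerve $\mathcal N$ that has no local obstructions and, if $k=4$, no wheels, such that the following are equivalent:*

1. *$\gamma$ is null-homotopic in $K$;*
2. *$\mathcal C_K$ is convex;*
3. *$\mathcal C_K$ is realized by interiors of convex polytopes in $\mathbb R^{k-1}$.*

**Corollary 3.3.**

1. *Convexity of $k$-maximal codes is decidable if and only if $k\le3$.*
2. *Conjecture 1.1 fails for each of L24, L25, L26, and L28. For each of these nerves, the non-convex codes are not recursively enumerable. So no family of obstructions with finite, algorithmically checkable certificates detects all of them.*
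3. *For each fixed $d\ge3$, it is undecidable whether an L24 code has a realization by convex open sets in $\mathbb R^d$.*
4. *Among L24 codes realizable by interiors of convex polytopes in $\mathbb R^3$, the number of vertices needed has no computable bound in terms of the number of neurons.*

Section 3.1 derives Theorem 3.1 and Corollary 3.3 from Theorem 3.2. Theorem 3.2 is then obtained by combining Lemma 3.11 with Propositions 3.12 and 3.15.

### 3.1. L27 codes and the classification

**Proposition 3.4.** *An L27 code with no local obstructions is convex.*

*Proof.* For each $i\in[4]$ there is a neuron of type $[4]\smallsetminus\{i\}$. Let $\sigma=\bigcap_{i\in I}F_i$ with $|I|\in\{2,3\}$. These four neurons show that the facets containing $\sigma$ are exactly the $F_i$ with $i\in I$. They also show that every proper subfamily of the sets $F_i\smallsetminus\sigma$, $i\in I$, has a common element. The whole family has none. So the link of $\sigma$ is homotopy equivalent to a sphere, and $\sigma$ is a codeword. Lemma 2.1(3) now applies. ∎

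*Proof of Theorem 3.1 and Corollary 3.3, assuming Theorem 3.2.* The nerves L24, L25, and L26 satisfy $(*)$ when their triangles are labeled $\{123\}$, $\{123,124\}$, and $\{123,124,234\}$. Every full simplex on $k\ge4$ vertices satisfies $(*)$ as well. So Theorem 3.1(1) follows from Lemma 2.3, and Theorem 3.1(2) follows from Lemma 2.1 and Proposition 3.4.

Parts (1) and (2) of the corollary follow from the same lemmas. For part (3), note that when $k=4$ and $d\geq 3$, the code $\mathcal C_K$ is convex exactly when it has a convex realization in $\mathbb R^d$. Finally, a computable bound in part (4) would turn condition (3) of Theorem 3.2 into a computable first-order sentence about the reals. Such sentences are decidable by Tarski's theorem (see [2]), which contradicts Lemma 2.3. ∎

### 3.2. Preliminary results on convex open sets and wheels

Our main tool upgrades a covering of a convex open set to a covering of part of its boundary.

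**Lemma 3.5.** *Let $Z,W,V_1,\dots,V_m$ be convex open sets with $Z\cap W\subseteq\bigcup_iV_i$. Then*
$$\overline Z\cap W\cap\operatorname{conv}\Big(Z\cup\bigcap_iV_i\Big)\ \subseteq\ \bigcup_iV_i .$$

*Proof.* Let $x$ lie in the left side. We may assume that $x$ is in neither $Z$ nor $\bigcap_iV_i$. Then $x$ is interior to a segment $[a,b]$ with $a\in Z$ and $b\in\bigcap_iV_i$. Since $Z$ is convex and open, it contains $(x,a]$. A point $x'\in(x,a]$ close to $x$ lies in $Z\cap W$, hence in some $V_i$. Then $x\in[x',b]\subseteq V_i$. ∎

The case $m=1$ recovers a lemma of Lienkaemper *et al.* [11, Lemma 3.2], in the form given by Liu [12, Lemma 4.2]. See also Jeffs' sunflower theorem [7].

**Corollary 3.6.** *If $A,A',J$ are convex open sets with $A\cap J=A'\cap J\neq\varnothing$, then $\operatorname{conv}(A\cup A')\cap J\subseteq A$.*

*Proof.* Let $X=\operatorname{conv}(A\cup A')\cap J$. Lemma 3.5 gives $X\cap\overline A\subseteq A'\cap J\subseteq A$. So $X\cap A$ is nonempty, open, and closed in the connected set $X$. ∎

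We say that a triple $(L,E,R)$ of open sets *bridges* a set $X$ if every point of $X$ that lies in both or in neither of $L$ and $R$ lies in $E$. The next lemma is a simple form of order-forcing [8].

**Lemma 3.7.** *If $(L,E,R)$ bridges a segment joining a point of $L$ to a point of $R$, then the segment meets both $L\cap E$ and $R\cap E$.*

*Proof.* The open sets $L$ and $E\cup R$ cover the segment and both meet it. So they share a point of it, and this point lies in $E$. The other claim is symmetric. ∎

**Lemma 3.8.** *Let $\mathcal C$ be a $4$-maximal code with no local obstructions. Suppose that $F_1\cap F_3\subseteq F_2$, and that every subset of $(F_1\cup F_3)\cap F_4$ is a codeword. Then $\mathcal C$ has no wheels.*

*Proof.* Suppose $(\sigma_1,\sigma_2,\sigma_3,\tau)$ is a wheel. By W(i) and W(ii), some facet $F$ contains all three spokes but not $\tau$. So the code $\mathcal T=\{c\in\mathcal C:\tau\subseteq c\}\cup\{\varnothing\}$ has at most three facets. Its mandatory faces contain $\tau$ by Lemma 2.1(2), so they have the same links in $\Delta(\mathcal T)$ and $\Delta(\mathcal C)$. Hence $\mathcal T$ has no local obstructions and is convex.

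Take a bounded convex realization of $\mathcal T$, and add a separate open ball for each remaining codeword of $\mathcal C$. This realizes $\mathcal C$ with $U_\tau$ and all $U_{\sigma_j}\cap U_\tau$ convex. By W(iii), each $\sigma_j\cup\tau$ lies in a facet $F^{(j)}\ne F$. By W(i) and W(ii), no facet contains $\tau$ and two spokes. So the $F^{(j)}$ are distinct, and $\sigma_j$ lies in exactly the two facets $F$ and $F^{(j)}$.

If $F$ were $F_1$ or $F_3$, some spoke would lie in $F_1\cap F_3$, hence in three facets. If $F$ were $F_2$, we would have $\tau\subseteq F_1\cap F_3\subseteq F$. So $F=F_4$.

Rename the spokes so that $\sigma_i\subseteq F_i\cap F_4$. Then $\sigma_1\cup\sigma_3$ is a codeword, and W(i) gives $\sigma_2\subseteq\sigma_1\cup\sigma_3$. Therefore the union of any two spokes is a codeword, and by W(i) it contains the third spoke. Every neuron of $\sigma_1$ thus lies in $F_2$ or in $F_1\cap F_3$. This gives $\sigma_1\subseteq F_2$, a contradiction. ∎

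**Example 3.9.** Add the codeword $35$ to the minimal L24 code $\mathcal C_{24}$ of [1]:
$$\{\mathbf{123},\mathbf{1246},\mathbf{145},\mathbf{356},12,14,35,3,5,6,\varnothing\}.$$
(Liu [12] makes a similar addition to the code of [11].) This code has no local obstructions, and it has no wheels by Lemma 3.8. In a convex realization, a segment from a point with codeword $123$ to one with codeword $145$ lies in $U_1\subseteq U_2\cup U_4$. So it contains a point with codeword $1246$. Since $U_3\cap U_6=U_5\cap U_6$, Corollary 3.6 puts that point in $U_3$, which is impossible. The code is therefore not convex. The codes $\mathcal C_K$ elaborate on this example, with many neurons in place of neuron $6$.

### 3.3. The codes $\mathcal C_K$

Here is the idea of the construction. We draw a null-homotopy of $\gamma$ on a surface made from the boundaries of three convex sets $Z_1,Z_2,Z_3$. A point of $\partial Z_j$ receives the color $v$, a vertex of $K$, when it lies in a convex set $V_{j,v}$. A fixed collection of auxiliary neurons forces the convex hull hypothesis of Lemma 3.5, so that no point of the surface escapes being colored.

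In the realization that we build, the three boundaries are nearly cylinders, and the colors are nearly constant along their rulings. The rulings join up into spirals. A null-homotopy of any size fits along these spirals if it is traversed slowly enough.

Fix $\mathcal N$ satisfying $(*)$ and a marked complex $K$. The *main neurons* are listed below, where $j\in\{1,2,3\}$ and $v$ ranges over the vertices of $K$.

| Type | Neurons |
|---|---|
| $123$ | $D$ |
| $12$ | $L_1$ |
| $23$ | $R_1$ |
| $14$ | $S_L$ |
| $34$ | $S_R$ |
| $2$ | $M_L,\ M_R$ |
| $4$ | $E_3,\ B,\ W,\ Z_3$ |
| $24$ | $J,\ G,\ H,\ E_1,\ E_2,\ L_2,\ R_2,\ L_3,\ R_3,\ T,\ Z_1,\ Z_2$, and all $V_{j,v}$ |

There is also a *free neuron* $A_I$ of type $I$ whenever $I$ is a facet or a single vertex of $\mathcal N$. Let $F_i$ be the set of neurons whose type contains $i$. These $k$ sets are pairwise incomparable. By $(*)$, their nerve is $\mathcal N$, and $F_1\cap F_3\subseteq F_2$.

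We use the same letter for a neuron and its field. Put $Y_j=\bigcup_vV_{j,v}$. Let $Y^*$ be the set of points in at least two of the $Y_j$, and let $Z^*$ be the set of points in at least two of the $Z_j$. Finally, put
$$\Lambda=S_L\cup J^{c},\qquad O=H\cap Z^*.$$
A point may have several *colors*. It has

- color $b_1$ if it lies in $L_3\cup T$, color $b_2$ if it lies in $R_3$, and color $b_3$ if it lies in $B$;
- color $v$ if it lies in $W\cap Y^*\cap(V_{j,v}\smallsetminus Z_j)$ for some $j$.

We impose the following rules, for all $j$ and $v$.

- **(R1)** $S_L\cap J=S_R\cap J$ and $M_L\cap H=M_R\cap H$.
- **(R2)** $(L_1,E_1,R_1)$ bridges $D$; $(L_2,E_2,R_2)$ bridges $E_1$; and $(L_3,E_3,R_3)$ bridges $\Lambda\cap G$.
- **(R3)** $\Lambda\cap L_1\cap E_1\subseteq L_2\cap V_{1,v}$ and $\Lambda\cap R_1\cap E_1\subseteq R_2\cap Z_1$.
- **(R4)** $\Lambda\cap D\cap L_2\cap E_2\subseteq M_L$ and $L_2\cap E_2\subseteq M_L\cup G$; likewise with $R_2,M_R$ in place of $L_2,M_L$.
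- **(R5)** $\Lambda\cap M_L\cap G\subseteq L_3\cap V_{2,v}$ and $\Lambda\cap M_R\cap G\subseteq R_3\cap Z_2$.
- **(R6)** $E_3\subseteq B\cap Z_3$ and $G\subseteq L_3\cup R_3\cup T\cup B\cup W$.
- **(R7)** $W\cap Z_j\subseteq H\cap Y_j$.
- **(R8)** The colors of each point outside $O$ form a face of $K$, possibly empty.

Whether the rules hold at a point depends only on the main neurons in its codeword. So it makes sense to say that a set of neurons *obeys the rules*.

**Definition 3.10.** The code $\mathcal C_K$ consists of all sets of neurons that lie in some $F_i$ and obey the rules.

This code is computable from $K$.

**Lemma 3.11.** *The maximal codewords of $\mathcal C_K$ are $F_1,\dots,F_k$. The code has no local obstructions, and it has no wheels if $k=4$.*

*Proof.* We first show that every intersection of one or more of the $F_i$, other than $\sigma=F_1\cap F_3=F_1\cap F_2\cap F_3$, obeys the rules.

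The sets $F_2$, $F_4$, and $F_2\cap F_4$ obey (R1). They contain all neurons of type $24$, so their points lie in $O$ and (R8) is vacuous. Points with codeword $F_2$ or $F_2\cap F_4$ lie outside $\Lambda$, $E_3$, and $W$, which gives (R2)–(R7). The set $F_4$ contains every main neuron except $D,L_1,R_1,M_L,M_R$, which also gives (R2)–(R7).

In every other intersection, the main neurons form one of the sets
$$\{D,L_1,S_L\},\ \ \{D,R_1,S_R\},\ \ \{D,L_1\},\ \ \{D,R_1\},\ \ \{S_L\},\ \ \{S_R\},\ \ \varnothing,\ \ \{D\}.$$
All of these obey the rules except $\{D\}$, which arises only from $\sigma$.

The facets containing $\sigma$ are $F_1,F_2,F_3$. The sets $F_1\smallsetminus\sigma$ and $F_3\smallsetminus\sigma$ are disjoint, and both meet $F_2\smallsetminus\sigma$. So the link of $\sigma$ is contractible, and Lemma 2.1(2) shows that there are no local obstructions.

Finally, the main neurons in $(F_1\cup F_3)\cap F_4$ are $S_L$ and $S_R$, and every subset of these obeys the rules. So Lemma 3.8 applies when $k=4$. ∎

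### 3.4. From a convex realization to a null-homotopy

**Proposition 3.12.** *If $\mathcal C_K$ is convex, then $\gamma$ is null-homotopic in $K$.*

*Proof.* Fix a convex realization in $\mathbb R^d$. It satisfies all the rules. For $i\in[4]$, choose a point $p_i$ with codeword $F_i$.

**Step 1: Three nested tetrahedra.** The triangle $p_1p_3p_4$ lies in $\operatorname{conv}(S_L\cup S_R)$, and $p_4\in S_L\cap J$. By (R1) and Corollary 3.6, the triangle lies in $\Lambda$. Every point chosen in this step belongs to this triangle. We apply (R2) and Lemma 3.7 three times.

The segment $[p_1,p_3]\subseteq D$ contains points $l_1\in L_1\cap E_1$ and $r_1\in R_1\cap E_1$. By (R3), $l_1\in L_2$ and $r_1\in R_2$.

Hence $[l_1,r_1]\subseteq D\cap E_1$ contains points $l\in L_2\cap E_2$ and $r\in R_2\cap E_2$. By (R4), $l\in M_L$ and $[l,p_4]\subseteq L_2\cap E_2\subseteq M_L\cup G$. Since $p_4\in G$, connectedness gives a point $l_2\in M_L\cap G$ on $[l,p_4]$. In the same way we find $r_2\in M_R\cap G$ on $[r,p_4]$. By (R5), $l_2\in L_3$ and $r_2\in R_3$.

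Hence $[l_2,r_2]\subseteq\Lambda\cap G$ contains points $l_3\in L_3\cap E_3$ and $r_3\in R_3\cap E_3$.

Put $\Theta_j=\operatorname{conv}\{l_j,r_j,p_2,p_4\}$. These tetrahedra may be degenerate. We have $\Theta_1\supseteq\Theta_2\supseteq\Theta_3$ and $\Theta_3\subseteq G$. Each of the four points spanning $\Theta_j$ lies in $Z_j$ or in $\bigcap_vV_{j,v}$. This follows from the types for $p_2$ and $p_4$, and from (R3), (R5), and (R6) for $l_j$ and $r_j$. Now (R7) and Lemma 3.5 give
$$\Theta_3\cap W\cap\overline{Z_j}\subseteq Y_j\qquad(j=1,2,3).\tag{1}$$

**Step 2: A colored disk.** Move the origin to $p_4$. For a convex open set $U$ containing the origin, the gauge $\mu_U(x)=\inf\{t>0:x\in tU\}$ is continuous, with $U=\{\mu_U<1\}$ and $\overline U=\{\mu_U\le1\}$. Put
$$\mu=\max\big(\mu_H,\ \operatorname{median}(\mu_{Z_1},\mu_{Z_2},\mu_{Z_3})\big),$$
so that $O=\{\mu<1\}$. Let $a$ be the affine map from a standard triangle $\triangle$ that sends its vertices to $p_2,l_3,r_3$. Define a continuous map
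$$\psi:\triangle\to\Theta_3,\qquad\psi(u)=\frac{a(u)}{\max(1,\mu(a(u)))}.$$
The sides corresponding to $p_2l_3$, $p_2r_3$, and $l_3r_3$ are mapped into $L_3$, $R_3$, and $B$, respectively. We give each $u\in\triangle$ the colors of $\psi(u)$. The three sides then have the colors $b_1,b_2,b_3$.

Suppose $\psi(u)\in O$. Then $\psi(u)=a(u)$, so this point lies in $H\cap\operatorname{conv}(M_L\cup M_R)$. Since $p_2\in M_L\cap H$, rule (R1) and Corollary 3.6 give $\psi(u)\in M_L$. The types show that $M_L$ is disjoint from $B$ and $W$, so the colors of $u$ are among $b_1,b_2$. Together with (R8), this proves that
$$\text{the colors of every }u\in\triangle\text{ form a face of }K.\tag{2}$$

Next suppose $\psi(u)\in W$. By the previous paragraph $\psi(u)\notin O$, and so $\psi(u)\notin Z^*$ by (R7). On the other hand $\mu(\psi(u))\le1$, so $\psi(u)$ lies in at least two of the sets $\overline{Z_j}$. By (1),
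$$\psi(\triangle)\cap W\subseteq Y^*\smallsetminus Z^*.\tag{3}$$

**Step 3: A closed cover.** Call a set *monochromatic* if its points have a color in common. We claim that each $u\in\triangle$ has a closed neighborhood that is a union of at most two closed monochromatic sets.

This is clear if $\psi(u)$ lies in one of the open sets $L_3,R_3,T,B$. Otherwise $\psi(u)\in W$ by (R6). By (3), some closed neighborhood $X$ of $u$ is mapped into $W\cap V_{j,v}\cap V_{j',v'}$, for some $j\ne j'$ and some $v,v'$. By (3) again, the closed sets $X\smallsetminus\psi^{-1}(Z_j)$ and $X\smallsetminus\psi^{-1}(Z_{j'})$ cover $X$. They have the colors $v$ and $v'$. This proves the claim.

By compactness, finitely many closed monochromatic sets cover $\triangle$. Assign to each one a color common to its points. Add the three sides to the cover, with the colors $b_1,b_2,b_3$.

**Step 4: A simplicial map.** By compactness, there is $\varepsilon>0$ such that any members of the cover that all meet a set of diameter less than $\varepsilon$ have a common point. Triangulate $\triangle$ with mesh less than $\varepsilon$, subdividing each side. Label each vertex with the color of a member of the cover that contains it, using a side if the vertex is on the boundary. By (2), the labels define a simplicial map $\triangle\to K$. On the boundary this map runs once around $\gamma$. Hence $\gamma$ is null-homotopic. ∎

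### 3.5. Winding a null-homotopy along spirals

On the $(x,z)$-plane define
$$f_1=-2z,\qquad f_2=-2z-5x,\qquad f_3=-x,\qquad f=\operatorname{median}(f_1,f_2,f_3).$$
We also put
$$(\xi_1,\xi_2,\xi_3)=(z,z,x),\qquad(\eta_1,\eta_2,\eta_3)=(x,x,-z),$$
and, with indices modulo $4$,
$$(s_0,s_1,s_2,s_3)=(x,z,-x,-z),\qquad(w_0,w_1,w_2,w_3)=(b_2,b_1,b_1,b_3).$$
Our surface will be close to the graph $y=f(x,z)$. The rulings of its $j$th piece are the lines on which $\xi_j$ is constant.

**Lemma 3.13.** *Suppose $\gamma$ is null-homotopic. Then there are $\rho\in(0,1)$ and continuous piecewise linear functions $g_{j,v}:\mathbb R\to\mathbb R$, each with finitely many pieces, such that:*

*(a) $\max_vg_{j,v}(s)\ge1$ for all $j$ and $s$;*

*(b) for every $(x,z)\in[-3,3]^2$, the following set is a face of $K$:*
$$\Gamma_\rho(x,z)=\{w_i:s_i\ge1-\rho\}\ \cup\ \{v:\ |f_j-f|\le2\rho\text{ and }g_{j,v}(\xi_j)\ge-1\text{ for some }j\}.$$

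*Proof.* Let $m$ be the number of vertices of $K$. We use barycentric coordinates on $|K|$. Let $\ell:\mathbb R/4\mathbb Z\to|K|$ be the loop with $\ell(i)=w_i$ that is affine between consecutive integers. It runs once around $\gamma$, so it is null-homotopic.

Choose a continuous map $\Phi:(\mathbb R/4\mathbb Z)\times[0,\infty)\to|K|$ such that $\Phi(\cdot,t)=\ell$ for $t\le1$, and $\Phi(\cdot,t)$ is a fixed point $q$ for all large $t$. This map is uniformly continuous. After slowing down the variable $t$, we may assume that
$$\|\Phi(\theta,t+1)-\Phi(\theta,t)\|_\infty<\tfrac1{2m}\quad\text{for all }\theta,t.$$
Define continuous maps $h_i:[0,\infty)\to|K|$ by
$$h_i(0)=q,\qquad h_i(2^{-t})=\Phi(i-t,\,t)\ \ (t\ge0),\qquad h_i(s)=w_i\ \ (s\ge1).$$
Then
$$\|h_{i+1}(s/2)-h_i(s)\|_\infty<\tfrac1{2m}\ \ (0\le s\le1),\qquad h_{i+1}(s)\in[w_i,w_{i+1}]\ \ (s\ge\tfrac12).\tag{4}$$

For $s\ge0$, put $\chi_3(s)=h_0(s)$ and $\chi_3(-s)=h_2(s)$. For $j=1,2$, put $\chi_j(s)=h_1(s)$ and $\chi_j(-s)=h_3(s)$. Each $\chi_j$ is continuous, and is constant on $(-\infty,-1]$ and on $[1,\infty)$. Choose $g_{j,v}$ piecewise linear and everywhere within $1$ of $8m\,\chi_j(s)_v-6$. Some coordinate of $\chi_j(s)$ is at least $1/m$, which gives (a). Moreover,
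$$g_{j,v}(s)\ge-1\quad\text{implies}\quad\chi_j(s)_v\ge\tfrac1{2m}.$$

We first prove (b) with $\rho=0$. The plane is the union of the four right-angled sectors
$$Q_i=\{-2s_i\le s_{i+1}\le s_i/2\}.$$
On $Q_i$ we have $s_i>0$ except at the origin, and on $Q_i\cap Q_{i+1}$ we have $s_{i+1}=s_i/2$. Since
$$(f_1-f_3)(f_2-f_3)=-2(x-2z)(z+2x),$$
the median $f$ can equal $f_3$ only on $Q_0\cup Q_2$, and can equal $f_1$ or $f_2$ only on $Q_1\cup Q_3$. So for $u=(x,z)$,
$$\Gamma_0(u)\subseteq\{w_i:s_i\ge1\}\ \cup\bigcup_{i:\,u\in Q_i}\big\{v:h_i(s_i)_v\ge\tfrac1{2m}\big\}.$$

**Case 1: $|x|,|z|<1$.** The first set on the right is empty. The point $u$ lies in one sector, in two consecutive sectors, or at the origin. By (4), the points $h_i(s_i)$ with $u\in Q_i$ are at distance less than $1/(2m)$ from each other. So $\Gamma_0(u)$ lies in the support of any one of them, and this support is a face.

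**Case 2: $\max(|x|,|z|)\ge1$.** Choose $i$ with $s_i,s_{i+1}\ge0$. Only $Q_i$ and $Q_{i+1}$ can contain $u$. If $u\in Q_i$, then $s_i\ge1$, so $h_i(s_i)=w_i$. If $u\in Q_{i+1}$, then $s_i\le2s_{i+1}$, so $s_{i+1}\ge\frac12$. By (4), we conclude that $\Gamma_0(u)\subseteq\{w_i,w_{i+1}\}$, which is a face.

Finally, suppose that (b) failed for a sequence of values $\rho\to0$. After passing to a subsequence, the offending points converge to some $u$, and the offending non-face is fixed. The inequalities defining $\Gamma_\rho$ are non-strict, so this non-face lies in $\Gamma_0(u)$. This is a contradiction. ∎

### 3.6. From a null-homotopy to a convex realization

**Lemma 3.14.** *Suppose $\gamma$ is null-homotopic. Then there are open convex polyhedra in $\mathbb R^3$, one for each main neuron, and points $p_1,\dots,p_4$, such that:*

1. *the rules hold;*
2. *$p_i$ lies in exactly those fields whose type contains $i$;*
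3. *if $I\subseteq[4]$ is nonempty and is not $13$ or $134$, then every point sufficiently close to $\operatorname{conv}\{p_i:i\in I\}$ has its codeword contained in some $F_i$ with $i\in I$.*

*Proof.* **The parameters.** Take $\rho$ and $g_{j,v}$ from Lemma 3.13. Choose a convex piecewise linear function $\phi$ such that all $\phi-g_{j,v}$ are convex. A large multiple of $\sum_t|s-t|$ will do, where $t$ runs over the breakpoints of the $g_{j,v}$. Choose $\kappa>0$ so small that
$$|\kappa\phi(s)|,\ \ |\kappa(\phi-g_{j,v})(s)|\ \le\ \rho(1+|s|)/8\qquad\text{for all }s,j,v.$$
Let $n$ be a sufficiently large integer, and put $\delta=100/n$. In particular, we require $6\delta<\min(\kappa,\rho)$.

**The fields.** In coordinates $(x,y,z)$, define the affine functions
$$\bar y=y+n^3,\qquad\bar z=z+n,\qquad e=(\bar y+\bar z)/n^6,\qquad\lambda=y+5x+50.$$
All fields lie in $\Omega=\{|x|<3n^4,\ \bar y>0,\ \bar z>0\}$. The following sets are defined as subsets of $\Omega$:
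$$\begin{aligned}
D&=\{\bar y<1\},& J&=\{\bar z+n^{-11}\bar y>2\},\\
L_1&=D\cap\{x<e-n^4\},& R_1&=D\cap\{-x<e-n^4\},\\
S_L&=\{\bar z<1,\ x<e-2n^4\},& S_R&=\{\bar z<1,\ -x<e-2n^4\},\\
E_1&=\{|x|<e+n^4+1\}.
\end{aligned}$$
All remaining sets are defined as subsets of $E_1$. The set $\Pi$ is auxiliary and is not a field.
$$\begin{aligned}
L_2&=\{x<e-n^2\},& R_2&=\{-x<e-n^2\},\\
L_3&=\{x<e-1\},& R_3&=\{-x<e-1\},\\
E_2&=\{|x|<e+n^2+1\},& T&=\{z>1-e\},\\
G&=\{\lambda+n^{-11}\bar z>-1\},& H&=\{\lambda+n^{-11}\bar z>1\},\\
M_L&=L_2\cap E_2\cap\{\lambda<0\},& M_R&=R_2\cap E_2\cap\{\lambda<0\},\\
\Pi&=\{|x|<e+2,\ z<2,\ \bar y>1\},& E_3&=\Pi\cap G\cap\{\bar z<3\},\\
B&=\Pi\cap\{z<-1\},& W&=\Pi\cap\{z>-2-e\},
\end{aligned}$$
$$Z_j=\{y>f_j+\kappa\phi(\xi_j)-\delta\eta_j\},\qquad V_{j,v}=\{y>f_j+\kappa(\phi-g_{j,v})(\xi_j)+\delta\eta_j\}.\tag{5}$$
In addition, $Z_3$ is intersected with $\Pi$. All these sets are open convex polyhedra. We call the right sides of the inequalities in (5) *thresholds*. The threshold of $V_{j,v}$ minus that of $Z_j$ is
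$$2\delta\eta_j-\kappa g_{j,v}(\xi_j).\tag{6}$$

**Four observations.** Points outside $\Omega$ have the empty codeword, so we consider only points of $\Omega$. Call such a point *near* if $e<1/n$, that is, if $\bar y+\bar z<n^5$.

- **(O1)** Points of $\Lambda$ have $\bar z\le2$. A point with $z<2$ is near if $\bar y\le1$ or $\lambda<0$, because then $\bar y<16n^4$.
- **(O2)** Near points of $G$ have $y+5x>-52$. Consequently, a point of $G$ with $|x|<e+2$ and $z<2$ lies in $\Pi$. Otherwise it would be near, with $|x|<3$ and $y\le1-n^3$.
- **(O3)** A point of $\Pi$ that is not near has $y>n^5/2$. The thresholds on $\Pi$ are $O(n^4)$, so the point lies in $H$ and in all $Z_j$ and $V_{j,v}$.
- **(O4)** A near point of $W$ has $|x|,|z|<3$. There the thresholds of $Z_j$ and $V_{j,v}$ are within $\rho$ of $f_j$, and $|2\delta\eta_j|<\kappa$.

**Proof of (1).**

(R1): On $J\cap\{\bar z<1\}$ and on $H\cap\{\lambda<0\}$ we have $e>n^5$. So all conditions on $x$ in the definitions of $S_L,S_R,M_L,M_R$ hold there.

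(R2): If both or neither of the inequalities $\pm x<e-c$ hold, where $c>0$, then $|x|<e+c$. This gives the first two claims. For the third, apply (O1) and (O2) as well.

(R3): A point of $\Lambda\cap L_1\cap E_1$ lies in $L_2$. It is near, with $x<1-n^4$ and $|z|\le n$. So the threshold of $V_{1,v}$ is at most $3n+\delta(1-n^4)$, which is less than $-n^3<y$. The same estimate, with $-x$ in place of $x$, applies to $R_1$ and $Z_1$.

(R4): A point of $\Lambda\cap D\cap E_2$ is near, with $|x|<n^2+2$ and $y<1-n^3$. So $\lambda<0$ there. The other inclusions hold because every point of $E_1$ with $\lambda\ge0$ lies in $G$.

(R5): A point of $\Lambda\cap M_L\cap G$ lies in $L_3$. It is near, with $x<1-n^2$ and $|z|\le n$. By (O2), $y+5x>-52>3n+\delta(1-n^2)$, so the point lies in $V_{2,v}$. The same estimate applies to $M_R$ and $Z_2$, where $-x<1-n^2$.

(R6): Clearly $E_3\subseteq B$. A near point of $E_3$ has $|x|<3$, so $y>-67$ by (O2). The threshold of $Z_3$ there is less than $4+\delta(3-n)<-90$. Together with (O3), this gives $E_3\subseteq Z_3$. By (O2), a point of $G$ outside $L_3\cup R_3\cup T$ lies in $\Pi=B\cup W$.

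(R7): By (O3), we need only consider near points of $W\cap Z_j$. There $y>f_j-1$ and $f_j+5x>-21$, so $\lambda>1$ and the point lies in $H$. Choose $v$ with $g_{j,v}(\xi_j)\ge1$. Then (6) is negative by (O4), so the point lies in $V_{j,v}$.

(R8): Consider a point outside $O$. If it is outside $\Pi$, its colors are among $b_1,b_2$. If it is in $\Pi$, then it is near by (O3), so it lies in neither $L_3\cap R_3$ nor $T\cap B$. If in addition it is outside $W\cap Y^*$, its colors form a proper subset of $\{b_1,b_2,b_3\}$, which is a face.

It remains to consider a near point of $W\cap Y^*$ outside $O$. By (R7), it is outside $Z^*$. So it lies in at least two of the $Y_j$ and outside at least two of the $Z_j$. By (O4), $|y-f|\le\rho$. Suppose the point lies in $V_{j,v}\smallsetminus Z_j$. Then $|y-f_j|\le\rho$, so $|f_j-f|\le2\rho$. Also (6) is negative, so $g_{j,v}(\xi_j)\ge-1$. Membership in $R_3,T,L_3,B$ implies $s_i\ge1-\rho$ for $i=0,1,2,3$, respectively. Hence all colors of the point lie in $\Gamma_\rho(x,z)$, which is a face.

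**Proof of (2) and (3).** Suppose that the codeword of a point is contained in neither $F_4$ nor $F_2$. Then the point lies in
$$(D\cup M_L\cup M_R)\cap(\Pi\cup S_L\cup S_R),$$
and it is near by (O1). Near points of $\Pi$, of $M_L\cup M_R$, and of $S_L\cup S_R$ satisfy, respectively,
$$|x|<3,\qquad n^2-1<|x|<n^2+2,\qquad|x|>2n^4-1.$$
Also $D\cap\Pi=\varnothing$. So the point lies in $D\cap S_L$ or $D\cap S_R$. These two sets miss $E_1\cup J$. Their points have the codewords $\{D,L_1,S_L\}\subseteq F_1$ and $\{D,R_1,S_R\}\subseteq F_3$. Thus every codeword is contained in one of $F_1,\dots,F_4$.

In the coordinates $(x,\bar y,\bar z)$, take
$$p_1=(-\tfrac52n^4,\tfrac12,\tfrac12),\quad p_3=(\tfrac52n^4,\tfrac12,\tfrac12),\quad p_2=(0,\tfrac12,t),\quad p_4=(0,t,\tfrac12).$$
Then $p_1\in D\cap S_L$ and $p_3\in D\cap S_R$. As $t\to\infty$, we have $e\to\infty$ at $p_2$ and $p_4$. At $p_2$ all thresholds tend to $-\infty$ and $\lambda$ stays negative. At $p_4$ the thresholds stay fixed while $y\to\infty$. So (2) holds for large $t$.

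For (3), it suffices to give a convex open set that contains $\{p_i:i\in I\}$ and on which the conclusion holds. If $I$ is the type of a main neuron, use its field. For the remaining cases $I=1,\ 3,\ 124,\ 234,\ 1234$, use $D\cap S_L$, $D\cap S_R$, $\{x<n^4\}$, $\{x>-n^4\}$, and $\mathbb R^3$, respectively. ∎

It remains to add the free neurons and the codewords that do not yet appear. Both steps adapt constructions of Cruz *et al.* [4].

**Proposition 3.15.** *If $\gamma$ is null-homotopic, then $\mathcal C_K$ is realized by interiors of convex polytopes in $\mathbb R^{k-1}$.*

*Proof.* Fix a simplex in $\mathbb R^{k-1}$ with vertices $a_1,\dots,a_k$ and barycentric coordinates $t_1,\dots,t_k$. For small $\varepsilon>0$ and any $I\subseteq[k]$, put
$$A_I=\{t_i>-\varepsilon\text{ for all }i,\ \ t_i<\varepsilon\text{ for all }i\notin I\}.$$
These sets supply the fields of the free neurons. Let $\pi:\mathbb R^{k-1}\to\mathbb R^3$ be an affine map with $\pi(a_i)=p_i$ for $i\le4$. Replace each field $U$ of Lemma 3.14 by $\pi^{-1}(U)\cap A_{[4]}$. The rules still hold, and $a_i$ has codeword $F_i$ for all $i\in[k]$.

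We check that the codeword $c$ of any point $t$ lies in some $F_i$. The set $S=\{i:t_i\ge\varepsilon\}$ is nonempty, and it is contained in the type of every free neuron in $c$. So we are done if $c$ has only free neurons. By Lemma 3.14(3) with $I=[4]$, we are also done if $c$ has only main neurons.

Otherwise $S\subseteq[4]$. Let $I$ be the intersection of $[4]$ with the types of all free neurons in $c$. By $(*)$, $I$ is neither $13$ nor $134$. Since $S\subseteq I$, the point $\pi(t)$ is within $O(\varepsilon)$ of $\operatorname{conv}\{p_i:i\in I\}$. Lemma 3.14(3) gives $i\in I$ such that the main neurons of $c$ lie in $F_i$. The free neurons of $c$ lie in $F_i$ too. Thus the fields realize a subcode of $\mathcal C_K$.

The points with codeword $F_i$ form an open neighborhood of $a_i$. Choose $|\mathcal C_K|$ points in each of these neighborhoods, including $a_i$, on the circumscribed sphere of the simplex. Let $P$ be the convex hull of all these points, and intersect every field with the interior of $P$.

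Assign to each $c\in\mathcal C_K$ its own vertex of $P$, chosen near some $a_i$ with $c\subseteq F_i$. At that vertex, cut a small closed corner off $P$ with a hyperplane, and delete the corner from every field whose neuron is not in $c$. If the corners are small enough, they are disjoint, and the interior points of $P$ in this corner now have codeword $c$. No other points change their codewords. The fields are interiors of convex polytopes, and they realize $\mathcal C_K$. ∎

This completes the proof of Theorem 3.2.

## 4. Discussion

Theorem 3.1 explains why the characterization of minimal L24 codes in [1] cannot be extended to all L24 codes. A minimal code consists of $\varnothing$ and intersections of facets, so neurons of the same type duplicate one another. Up to such duplication, there are only finitely many minimal codes with four facets. In a non-minimal code, neurons of one type can interact. Our construction shows that this is enough to encode the word problem, even when only the number of neurons in $F_2\cap F_4$ is allowed to grow.

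We end with three questions.

1. Are the convex $4$-maximal codes recursively enumerable? This would follow if all of them had realizations by interiors of polytopes.
2. Does the dichotomy of Theorem 3.1 hold for nerves with any number of vertices? Theorem 3.2 places every nerve satisfying $(*)$ on the undecidable side.
3. Is realizability by *closed* convex sets decidable for $4$-maximal codes? Lemma 3.5 depends on openness, so our argument does not address this case.
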